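# On Subset Sums as a Shield for Secret Bitstreams: A Polynomial-Time Break of the Knapsack Generator

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lightweight encryption by compressed sensing relies on the idea that subset sums conceal the bits that select their terms. The same idea underlies the knapsack generator of Rueppel and Massey (1985), in which $n$ secret weights are selected by an $n$-bit shift register, added modulo $2^n$ and truncated. Previous attacks on this generator guess the register and take exponential time.

In this paper we recover its whole key in polynomial time, with no heuristic assumption. With probability $0.99$, $O(n)$ outputs reveal the register and its feedback polynomial, and $O(n^4)$ outputs reveal every bit of every weight. Replacing the register does not help. For almost all weights, any control sequence that obeys no short real recurrence is recovered from the $b$ leading bits of the sums, within a list, in time $n^{O(n/b)}$. This gives a ciphertext-only attack on high-precision pulses sensed by one-time antipodal Toeplitz matrices. We also observe that one typical known plaintext reveals the key of standard compressed sensing driven by a shift register.

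## I. Introduction

This paper asks whether subset sums can protect a secret bitstream. The question arises when Compressed Sensing (CS) is used for encryption [1], [2]. A plaintext $x$ is mapped to $y=Ax$, where the entries of $A$ are $\pm1$ and are expanded from a key. The cheapest expansion is a linear feedback shift register (LFSR), whose key follows from a few exposed bits [3].

Cambareri *et al.* [1] identified this threat and answered it by counting. Each measurement defines a subset-sum problem with an enormous number of solutions, so they concluded that the bits of $A$ stay hidden even when $x$ is known.

This count treats one sum at a time, whereas all the sums come from one bitstream. We first show that, for an LFSR, their parities give the key away. That attack suggests obvious defences: keep the weights secret, draw them at random, reduce the sums modulo a power of two, and discard their low bits. Applied to a sliding window of the bitstream, these measures define the *knapsack generator* [4], [5], [6, Sec. 6.3.2]. Our main result is that this generator can be broken in polynomial time. The central step works even when the bitstream is perfectly random.

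The paper is organised as follows. Section II describes the two schemes and the tools we use. Section III presents the attacks, and Section IV applies them to three cases. The proofs are collected in the Appendices.

### A. Relation to Prior Work

Rueppel [5] observed that the low bits of the sums have small linear complexity, and recommended discarding $\lceil\log_2 n\rceil$ of them. Our Proposition 1 transfers this observation to CS. The outputs of the generator are known to be well distributed on average over the weights [7].

Von zur Gathen and Shparlinski [8] gave lattice attacks in which the control bits are known or guessed. Knellwolf and Meier [9] guess the $n$ bits of the register and then approximate the weights. Martinez [10] recovers more of the weights at a similar cost. These attacks need about $2^n$ guesses and a known feedback polynomial. To our knowledge, no subexponential attack was available, even heuristically.

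Our first step builds on two established ideas. Stern [11] sought short relations among shifted windows of a truncated congruential generator. Nguyen and Stern [12] used orthogonal lattices for the *hidden* subset-sum problem, where both weights and selectors are unknown. Polynomial-time algorithms for that problem [13] need a modulus of order $n^2$ bits, while the generator has only $n$.

Notarnicola and Wiese [14] treat several samples, possibly noisy, with a common hidden matrix. Their heuristic analysis shows that $r$ samples divide the required number of bits by $r$, and their proofs cover $r=1$. We use the shifts of one output stream as $n$ such samples. These share all their randomness, so a new argument is needed to show that they behave as required. We must also extract the control bits from an incomplete set of relations.

In CS, chosen plaintexts with superincreasing entries are known to expose an antipodal matrix [15], [16]. The information leaked by circulant matrices is studied in [17]. None of our attacks chooses the plaintext.

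## II. Encryption by Subset Sums

### A. A Brief Review of the Two Schemes

An LFSR of length $B$ is specified by a primitive polynomial $f\in\mathbb F_2[X]$ of degree $B$ and a seed. If $\alpha\in\mathbb F_{2^B}$ is a root of $f$, its bits are
$$u_i=\operatorname{Tr}(\theta\alpha^i)\in\{0,1\},$$
where $\theta\in\mathbb F_{2^B}$ corresponds bijectively to the seed.

*1) Compressed sensing:* the plaintext is $x\in\{-L,\dots,L\}^n$, and the ciphertext $y=Ax\in\mathbb Z^m$ is stored without loss, as in [1]. When an LFSR fills $A$ row by row, $A_{j,l}=1-2u_{jn+l}$.

*2) The knapsack generator:* the key consists of an LFSR of length $n$ and weights $w_0,\dots,w_{n-1}\in\mathbb Z_{2^n}$. The $i$-th output is
$$z_i=\lfloor s_i/2^{\ell}\rfloor,\qquad s_i=\sum_{l=0}^{n-1}u_{i+l}\,w_l \bmod 2^n. \tag{1}$$
It has $b=n-\ell$ bits. The recommended choice is $\ell=\lceil\log_2 n\rceil$.

### B. Notation and Tools

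Logarithms are binary, and $\|\cdot\|_{\mathbb T}$ is the distance to the nearest integer. For a finite vector $t$ and a sequence $v$ we write
$$(t\star v)_j=\sum_i t_i v_{i+j}.$$
Operators of this form commute. The $p\times q$ Hankel matrix $(v_{i+j})$, indexed from zero, is $H_{p,q}(v)$.

We use three known facts.

**(F1)** Given $\beta\ge2$ and a basis of a rational lattice of rank $d$, one can find a nonzero lattice vector at most $\beta^{O(d/\beta)}$ times as long as a shortest one. The algorithm is deterministic and takes time $2^{O(\beta)}$ times a polynomial in the input length [18], [19].

**(F2)** If $p$ is prime and $r<n$, exactly $p^{2r}$ Hankel matrices of size $n\times n$ over $\mathbb F_p$ have rank at most $r$ [20], [21, Thm. 1.1].

**(F3)** If two sequences of equal length over a field obey linear recurrences of order at most $K$ and share their first $2K$ terms, they are equal [3].

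## III. Key-Recovery Attacks

### A. Known-Plaintext Attack on Compressed Sensing

**Proposition 1 (Parity attack).** *Let $A$ be filled by an LFSR with known polynomial $f$ of degree $B$, where $m\ge B$ and $n\le2^{B/2}$. Suppose that $\sum_l x_lX^l \bmod 2$ is not a multiple of $f$. Then the pair $(x,y)$ determines the seed through a nonsingular $B\times B$ linear system over $\mathbb F_2$.*

The proof is in Appendix A. If $n\ge B$ and the parities of the $x_l$ are independent and uniform, the condition on $x$ fails with probability $2^{-B}$.

This attack needs known weights, exact sums and a linear generator. The next one needs none of them, and uses the overlap between consecutive windows instead.

### B. Recovery of the Control Bits with Unknown Weights

**Definition 1 (Sliding hidden subset-sum problem).** Let $Q\ge2^b$ and $M\ge8n$. Let $u$ be a sequence over a known alphabet, either $\{0,1\}$ or $\{-1,1\}$. Let $w\in\{0,\dots,Q-1\}^n$ and $\xi=w/Q$. The *observations* are any rationals $\zeta_i$ such that
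$$\|\zeta_i-(\xi\star u)_i\|_{\mathbb T}\le2^{-b}. \tag{2}$$
The problem is to find $(u_0,\dots,u_{M-1})$ from $\zeta_0,\dots,\zeta_{M+n-2}$.

The generator (1) is the case $Q=2^n$, $\zeta_i=z_i/2^b$. Some condition on $u$ is necessary, since many sequences of period $n$ can explain the same observations.

**Definition 2 (Nondegenerate sequence).** The sequence $u$ is *nondegenerate* if $H_{M-4n+1,\,4n}(u)$ has rank $4n$ over $\mathbb R$.

**Theorem 1 (Recovery of an arbitrary control sequence).** *There is an absolute constant $C$ with the following property. For $n\ge2$ and $C\log n\le b\le n$, a deterministic algorithm maps the observations to a list of $n^{O(n/b)}$ words, in time $n^{O(n/b)}$ times a polynomial in the input length.*

*For all but a fraction $128\,n\,2^{-b/16}$ of the weight vectors, the list contains $(u_0,\dots,u_{M-1})$ for every nondegenerate $u$ and all observations satisfying* (2).

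The time is polynomial whenever $b$ is a fixed fraction of $n$. Both $u$ and the errors in (2) may depend on the weights.

The algorithm uses the parameters
$$N=2n-1,\quad R=2^{\lfloor b/4\rfloor},\quad Y=\lfloor2^{5b/16}\rfloor,\quad g=\left\lceil\frac{N\log(2N)}{\log R}\right\rceil,\quad k=N+g. \tag{3}$$
We call $t\in\mathbb Z^M$ a *relation* if $(t\star u)_j=0$ for $0\le j<N$, and we write $\operatorname{col}_j(v)=(v_j,\dots,v_{j+M-1})$.

The attack rests on a simple imbalance. Cancelling one sum takes $n$ linear conditions on $t$, but cancelling $n$ consecutive sums takes only $2n-1$. Short relations therefore exist, and each of them makes $n$ separate $b$-bit quantities nearly zero. Lattice reduction can detect this. The procedure is as follows.

1. *Relations.* Start with $I=\{0,\dots,k-1\}$ and form the lattice
$$\Lambda_I=\Big\{\Big(t,\ 2^b\big((t\star\zeta)_j+c_j\big)_{0\le j<n}\Big):\ t\in\mathbb Z^I,\ c\in\mathbb Z^n\Big\}.$$
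Find a nonzero vector within a factor $2^{b/24}$ of the shortest, and record its part $t$. Remove from $I$ an index at which $t$ is nonzero, insert the next unused index below $M$, and repeat. Stop when there is no index left to insert.

2. *Shift consistency.* Let $\mathcal S\subset\mathbb R^M$ be the orthogonal complement of the recorded vectors. Compute
$$\mathcal U=\{v\in\mathbb R^{M+N-1}:\operatorname{col}_j(v)\in\mathcal S\text{ for }0\le j<N\},\qquad E_0=\operatorname{col}_0(\mathcal U).$$

3. *Enumeration.* List the vectors of $E_0$ whose entries lie in the alphabet.

Appendix B proves that every recorded vector is a relation. The space $\mathcal S$ then has dimension about $2n$, which is too large to search. The second step reduces the dimension to at most $g=O((n/b)\log n)$.

Nondegeneracy holds for the two sequences of main interest, as shown in Appendix C.

**Proposition 2 (Typical sequences are nondegenerate).** *A sequence of independent uniform symbols is degenerate with probability at most $2^{12n-M}$. For $8n\le M<2^n$, the output of an LFSR of length $n$ with a uniform seed is degenerate with probability at most $32n/M$.*

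### C. Recovery of the Key of the Knapsack Generator

For the generator itself, the list can be reduced to one word and the discarded bits can be restored.

**Theorem 2 (Key recovery).** *Let $n$ be sufficiently large, $b=n-\ell\ge n^{3/4}$ and $8n\le M<2^n$. Fix any primitive $f$ of degree $n$, unknown to the attacker, and let the seed and the weights be independent and uniform. A deterministic algorithm reads $M+2n$ outputs of* (1), *runs in time $n^{O(n/b)}M^{O(1)}$, and*

*(i) returns $f$ and the seed, except with probability at most $32n/M+2^{-n^{1/3}}$;*

*(ii) also returns all the weights exactly, except with additional probability at most $2\cdot4^{\ell}n^2/M$.*

The proof is in Appendix D. Part (ii) needs polynomially many outputs when $\ell=O(\log n)$. Under heavier truncation, part (i) still makes the stream predictable.

**Proposition 3 (Prediction under heavy truncation).** *Let $u$ be known, $M\ge n$ and $D=n\log(M+1)$. For all but at most $D$ indices $i<M$, one can compute from $z_0,\dots,z_{i-1}$, in time $M^{O(1)}$, an estimate of $s_i$ whose error modulo $2^n$ is at most $2^{\ell}M^{3/2}2^{\sqrt{2D}}$.*

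For polynomial $M$, each such output is thus predicted to a precision of $b-O(\sqrt{n\log n})$ bits. The proof is in Appendix E. It bounds the number of mistakes in the manner of predictors for congruential generators [22].

## IV. Examples

The figures in this Section follow from the statements above. No simulations are reported.

### A. Images Encoded with a Shift Register

Consider the image blocks of [1], with $n=4096$ and $m=2048$. Counting candidate rows gives an estimated key lifetime of $1.25\cdot10^{1225}$ attack opportunities [1]. If the matrix is filled by a 128-bit LFSR, Proposition 1 recovers the key from 128 measurements of one typical block.

The counting theorems of [1] are unaffected, but the lifetime deduced from them does not apply to this generator. Proposition 1 does not cover the additional sign flips of the two-class scheme in [1].

### B. The Recommended Knapsack Generator

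Let $\ell=\lceil\log n\rceil$. Then $g=(8+o(1))\log n$. Every lattice in the attack has rank at most $3n+O(\log n)$, and the list has at most $n^{8+o(1)}$ entries.

For any fixed $\delta>0$ and large $n$, Theorem 2 succeeds with probability $1-\delta$ in polynomial time. It uses $O(n/\delta)$ outputs for the register and its feedback polynomial, and $O(n^4/\delta)$ outputs for the complete key.

### C. Pulses Encoded with a One-Time Toeplitz Matrix

Let $A_{j,l}=a_{j+l}$, with independent uniform signs $a_i$ that are used only once. This is a Toeplitz matrix with its columns reversed. The frame may be arbitrarily long. Suppose that the plaintext vanishes outside $n$ consecutive positions starting at an unknown $l_0$, and that its entries there are independent and uniform in $\{-L,\dots,L\}$.

Put $Q=2L+1\ge2^b$, with $b$ as in Theorem 1. An eavesdropper sees $14n$ measurements, each perturbed by at most $2^{-b}Q$. Then $\zeta=y/Q$ satisfies (2), with $u_i=a_{l_0+i}$ and $w$ equal to the pulse modulo $Q$.

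Apply Theorem 1 and Proposition 2 with $M=13n$. Except with probability $2^{-n}+128n2^{-b/16}$, her list contains $13n$ consecutive signs of the key. If the measurements are exact, a linear system of full column rank then gives the pulse for that entry of the list. Its position stays hidden, since the law of $y$ does not depend on $l_0$.

For $b=\Omega(n)$, a single ciphertext therefore confines the pulse to an efficiently computable list of polynomial size.

## V. Conclusion

We have shown that subset sums over a sliding window do not hide their control bits once a constant fraction of $n$ bits per sum is released. Secret weights, modular reduction and a perfect source of bits do not prevent this. In particular, the complete key of the knapsack generator can be recovered in polynomial time.

The lattice results are asymptotic and their constants are not optimised, so we claim no running times for sizes such as $n=64$. They do not cover generators that release only a few bits per sum, or matrices with independent rows.

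## Appendix A: Proof on the Known-Plaintext Attack

**Proof of Proposition 1.** The attacker knows the integers
$$\tfrac12\Big(\sum_l x_l-y_j\Big)=\sum_l x_lu_{jn+l}\equiv\operatorname{Tr}\big(\theta\,x(\alpha)\,\alpha^{nj}\big)\pmod2,$$
where $x(\alpha)=\sum_lx_l\alpha^l\ne0$.

If $\alpha^n$ lay in a proper subfield $\mathbb F_{2^d}$, then $d\le B/2$ and $2^B-1$ would divide $n(2^d-1)$. This is impossible, as $0<n(2^d-1)<2^B-1$. Hence the elements $x(\alpha)\alpha^{nj}$, $0\le j<B$, form a basis of $\mathbb F_{2^B}$. The trace form is nondegenerate, so the first $B$ parities determine $\theta$. ∎

## Appendix B: Proofs on the Recovery of the Control Bits

We take $C$ large enough that the parameters (3) satisfy
$$g\le n-1,\qquad 12n^2\,2^{7b/24}\le Y,\qquad 64n\,2^{-b/16}\le\tfrac12. \tag{4}$$
In particular, $k\le\min(3n,2N)$.

Call $w$ *good* if no nonzero $a\in\mathbb Z^N$ with $\|a\|_\infty\le Y$ satisfies
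$$\|(\xi\star a)_j\|_{\mathbb T}\le2Y2^{-b}\quad\text{for all }0\le j<n. \tag{5}$$

**Lemma 1.** *A uniform $w$ is good with probability at least $1-128n2^{-b/16}$.*

**Proof.** The quantities in (5) are the entries of $H_{n,n}(a)\xi$. Fix $a\neq0$, and let $r\ge1$ be the real rank of $H_{n,n}(a)$.

Add to $\xi$ an independent vector uniform in $[0,1/Q)^n$. The result $\xi'$ is uniform on the torus $(\mathbb R/\mathbb Z)^n$. If (5) holds, every entry of $H_{n,n}(a)\xi'$ is within $(n+2)Y2^{-b}\le2nY2^{-b}$ of an integer.

Any $r$ independent integer rows define a surjective homomorphism onto $(\mathbb R/\mathbb Z)^r$, and this maps the uniform law to the uniform law. Hence (5) has probability at most $(4nY2^{-b})^r$.

To count the vectors $a$ of rank $r$, choose a prime $p$ with $2Y<p\le4Y$. Reduction modulo $p$ is injective on these vectors and does not increase the rank. By (F2) there are at most $(4Y)^{2r}$ of them when $r<n$. For $r=n$ the same bound holds because $a$ has $2n-1$ entries.

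The failure probability is therefore at most
$$\sum_{r\ge1}(64nY^32^{-b})^r\le\sum_{r\ge1}(64n2^{-b/16})^r\le128n2^{-b/16}.\qquad∎$$

**Lemma 2 (Zero test).** *Let $w$ be good, let $t\in\mathbb Z^M$ have $\|t\|_1\le Y$, and let $c\ge0$. Provided that* (2) *holds for the observations involved, the following are equivalent:*

*(a) $(t\star u)_j=0$ for $c\le j<c+N$;*

*(b) $\|(t\star\zeta)_j\|_{\mathbb T}\le Y2^{-b}$ for $c\le j<c+n$.*

**Proof.** By (2), $(t\star\zeta)_j$ is within $\|t\|_12^{-b}$ of $(\xi\star(t\star u))_j$ modulo 1. Thus (a) implies (b).

Conversely, (b) implies (5) for the vector $a_j=(t\star u)_{c+j}$, $0\le j<N$. Its entries are integers of magnitude at most $Y$, so $a=0$. ∎

**Lemma 3.** *Every set $I\subset\{0,\dots,M-1\}$ of size $k$ supports a nonzero relation with $\|t\|_\infty\le R$. If $w$ is good, Step 1 records $M-k+1$ linearly independent relations, each with $\|t\|_1\le Y$.*

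**Proof.** As $t$ ranges over $\{0,\dots,R\}^I$, each $(t\star u)_j$ takes at most $kR+1\le2N(R+1)$ values. By (3),
$$(R+1)^k>(2N)^N(R+1)^N.$$
Two such vectors therefore give the same values for all $0\le j<N$. Their difference is the required relation.

By (2), this relation extends to a vector of $\Lambda_I$ with entries of magnitude at most $kR$. Its length is at most $6n^{3/2}R$. The vector found in Step 1 consequently has length at most $6n^{3/2}2^{7b/24}\le Y<2^b$.

Its part $t$ is nonzero, since nonzero lattice vectors with $t=0$ have length at least $2^b$. By (4) and the Cauchy–Schwarz inequality, $\|t\|_1\le Y$. Its last $n$ coordinates give condition (b) of Lemma 2 with $c=0$. Hence $t$ is a relation.

Each recorded vector is nonzero at an index where all later ones vanish, so the vectors are independent. There are $M-k+1$ rounds. ∎

For good $w$ we thus have $\dim\mathcal S=N+g-1$ and $(u_0,\dots,u_{M+N-2})\in\mathcal U$. For $0\le j<N$ define
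$$E_j=\operatorname{span}\{\operatorname{col}_i(v):v\in\mathcal U,\ 0\le i\le j\}\subset\mathcal S.$$

**Lemma 4.** *If $w$ is good and $u$ is nondegenerate, then $\dim E_j\le g+j$ for $0\le j<N$.*

**Proof.** Since $\dim E_{N-1}\le N+g-1$, it suffices to show that every inclusion $E_j\subset E_{j+1}$ is strict. Suppose that $E_j=E_{j+1}=F$.

Let $\sigma$ delete the first coordinate of a vector and let $\pi$ delete the last. These maps commute. For $v\in\mathcal U$ and $i\le j$,
$$\sigma\operatorname{col}_i(v)=\pi\operatorname{col}_{i+1}(v)\in\pi F.$$
Hence $\sigma F\subset\pi F$, and by induction $\sigma^hF\subset\pi^hF$.

Since $\operatorname{col}_0(u)\in F$, the vectors $\pi^{4n-1-h}\sigma^h\operatorname{col}_0(u)$, $0\le h<4n$, all lie in $\pi^{4n-1}F$. They are the columns of $H_{M-4n+1,4n}(u)$. This matrix then has rank at most $\dim F<4n$, a contradiction. ∎

**Proof of Theorem 1.** Let $w$ be good and $u$ nondegenerate. By Lemmas 3 and 4, $E_0$ contains $\operatorname{col}_0(u)$ and has dimension at most $g$. The algorithm aborts if it finds a larger dimension.

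Choose $\dim E_0$ coordinates that determine a vector of $E_0$, and try both symbols in each. This carries out Step 3 with at most $2^g=n^{O(n/b)}$ trials.

The lattices have rank $k+n\le4n$. By (F1), the factor $2^{b/24}$ is reached with $\beta=O((n/b)\log n)$. Step 2 is rational linear algebra of polynomial size. Lemma 1 bounds the fraction of exceptional weights. ∎

## Appendix C: Nondegeneracy of the Control Sequence

**Proof of Proposition 2.** If $u$ is degenerate, a nonzero kernel vector of the matrix in Definition 2 shows that $u_0,\dots,u_{M-4n}$ obeys a real recurrence of order less than $4n$.

By (F3), such a word is determined by its first $8n$ symbols. For independent symbols the probability is thus at most $2^{8n-(M-4n+1)}\le2^{12n-M}$.

For the LFSR, let $p=\lfloor M/2\rfloor-2n+1\ge M/4$. Put $H=((-1)^{u_{i+j}})_{0\le i,j<p}$ and $G=H^{\mathsf T}H$.

If $u$ is degenerate, the recurrence gives $\operatorname{rank}H_{p,p}(u)<4n$. Since $(-1)^{u_i}=1-2u_i$, we get $\operatorname{rank}G\le4n$. The trace of $G$ is $p^2$, so its Frobenius norm satisfies $\|G\|_F^2\ge p^4/(4n)$.

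On the other hand,
$$\mathbb E\|G\|_F^2=\sum_{i,i',j,j'}\mathbb E\,(-1)^{\operatorname{Tr}\left(\theta(\alpha^i+\alpha^{i'})(\alpha^j+\alpha^{j'})\right)}\le2p^3,$$
because a term vanishes unless $i=i'$ or $j=j'$. Markov's inequality bounds the probability of degeneracy by $8n/p\le32n/M$. ∎

## Appendix D: Proofs on the Knapsack Generator

Polynomials act on sequences through $\star$, with $X$ acting as the shift. Modulo 2, the sequences annihilated by $f$ form a vector space over the field $\mathbb F_2[X]/(f)$. Every nonzero binary polynomial of degree less than $n$ therefore acts invertibly on them. We extend these periodic sequences to negative indices.

Since $b\ge n^{3/4}$, we have $g=O(n^{1/4}\log n)$. Put $n'=n-2g$.

Call the seed *balanced* if the following holds for all nonzero $q,h\in\mathbb F_2[X]$ with $\deg q\le g$ and $\deg h\le2g$. The sequence $r=q^{-1}\star u$ satisfies
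$$\Big|\sum_{i<n'}(-1)^{(h\star r)_i}\Big|<\frac{n'}{2g+2}. \tag{6}$$

For fixed $q$, the bits $r_0,\dots,r_{n-1}$ are independent and uniform. The $n'$ bits $(h\star r)_i$ are linearly independent forms in them, so they too are independent and uniform. By Hoeffding's inequality and a union bound, the seed is unbalanced with probability at most
$$2^{3g+3}\exp\Big(-\frac{n'}{8(g+1)^2}\Big)=\exp\big(-\Omega(\sqrt n/\log^2n)\big). \tag{7}$$

**Lemma 5.** *Let $w$ be good, $u$ nondegenerate and the seed balanced. Let $u'$ be a binary sequence whose minimal polynomial $f'$ is irreducible of degree $n$. If $\operatorname{col}_0(u')\in E_0$, then $u'$ is a shift of $u$ by some $d$ with $|d|\le g$.*

**Proof.** Choose $v\in\mathcal U$ with $\operatorname{col}_0(v)=\operatorname{col}_0(u')$. The $2g+2$ vectors $\operatorname{col}_i(u)$ and $\operatorname{col}_i(v)$, $0\le i\le g$, lie in $E_g$. By Lemma 4 they are linearly dependent.

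Their first $M-g$ coordinates are entries of $u$ and $u'$, and hence integers. There are therefore integer polynomials $P,P'$ of degree at most $g$, whose coefficients together have greatest common divisor 1, such that
$$(P\star u)_i=(P'\star u')_i\quad\text{in }\mathbb Z,\qquad0\le i<M-g. \tag{8}$$

Let $p,q$ be the reductions of $P,P'$ modulo 2. They are not both zero. Since $M-g\ge2n$, (F3) gives $p\star u=q\star u'$ modulo 2 at every index.

As $g<n$, a nonzero $p$ makes the left side a nonzero sequence with minimal polynomial $f$. Likewise, a nonzero $q$ makes the right side a nonzero sequence with minimal polynomial $f'$. Hence $p$ and $q$ are both nonzero, and $f=f'$. With $r=q^{-1}\star u$ we obtain, modulo 2,
$$u=q\star r,\qquad u'=p\star r.$$

If $X^ip=X^jq$ for some $0\le i,j\le g$, then $u'$ is the shift of $u$ by $j-i$, as claimed.

Otherwise, the $2g+3$ polynomials $0$, $X^ip$, $X^jq$ are distinct. For each such polynomial $h$, let $\chi_h=((-1)^{(h\star r)_i})_{i<n'}$. By (6), the Gram matrix of these vectors is strictly diagonally dominant, so they are independent over $\mathbb R$.

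The $2g+2$ vectors $(\chi_0-\chi_h)/2$ with $h\ne0$ are then independent as well. They consist of the first $n'$ coordinates of $\operatorname{col}_i(u)$ and $\operatorname{col}_i(u')$, $0\le i\le g$. This contradicts (8). ∎

**Proof of Theorem 2(i).** Assume that $w$ is good, $u$ is nondegenerate and the seed is balanced. By Lemma 1, Proposition 2 and (7), this fails with probability at most $32n/M+2^{-n^{1/3}}$ for large $n$. Nondegeneracy also excludes the zero seed.

Run the algorithm of Theorem 1. Apply the Berlekamp–Massey algorithm [3] to each word of the list. Keep the words whose minimal polynomial is irreducible of degree $n$, and extend them by their recurrences. The true sequence survives. By Lemma 5, every survivor is a shift of it by some $d$ with $|d|\le g$.

It remains to identify $d=0$. For a sequence $v$ define
$$\kappa(v)=\min\{j\ge n:\operatorname{col}_j(v)\notin\mathcal S\}.$$
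The first $N$ columns of $u$ lie in $\mathcal S$. Its first $N+g$ columns are independent by nondegeneracy, while $\dim\mathcal S=N+g-1$. Hence $N\le\kappa(u)\le N+g-1$.

The attacker can compute $\kappa(u)$ from the outputs. By Lemma 2, the least $c$ for which some recorded relation fails test (b) is $\kappa(u)-N+1$. This is at most $g$, so $M+2n$ outputs suffice.

For a shift $u'$ by $d$ we have $0\le n+d\le N$, and therefore $\kappa(u')=\kappa(u)-d$. Exactly one survivor has the computed value of $\kappa$. It gives $f$ and the seed. ∎

**Proof of Theorem 2(ii).** Fix a nonzero seed. We bound the probability, over $w$, that the following procedure fails when given the true $u$.

Repeat Step 1 with $\Lambda_I$ replaced by the lattice of all relations supported on $I$, which is now computable from $u$. By the first assertion of Lemma 3 and (4), this gives $M-k+1$ independent relations with $\|t\|_1\le Y$. They do not depend on $w$. Let $\Pi$ be the orthogonal projector onto their orthogonal complement. Its trace is $k-1\le3n$.

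Let $e_i=s_i-2^\ell z_i\in\{0,\dots,2^\ell-1\}$, $0\le i<M$, be the discarded parts. Each relation satisfies
$$\sum_it_ie_i\equiv-2^\ell\sum_it_iz_i\pmod{2^n},\qquad\Big|\sum_it_ie_i\Big|<Y2^\ell\le2^{n-1}.$$
Thus $\sum_it_ie_i$ is known exactly, and so is $e-\Pi e$. Put $\mu=(2^\ell-1)/2$ and let $\mathbf 1$ be the all-ones vector. The attacker can compute
$$e-\rho,\qquad\text{where }\rho=\Pi(e-\mu\mathbf 1).$$

The windows $(u_i,\dots,u_{i+n-1})$, $i<M$, are nonzero and distinct. Any two are therefore independent modulo 2, and they map $w$ onto $\mathbb Z_{2^\ell}^2$. It follows that the $e_i$ are uniform and pairwise independent, so that
$$\mathbb E\rho_i^2\le\frac{4^\ell}{12}\,\Pi_{ii}.$$

Among $\lfloor M/n\rfloor$ disjoint blocks of $n$ consecutive indices, choose one that minimises $\sum\Pi_{ii}$. This sum is at most $6n^2/M$. By Chebyshev's inequality, $|\rho_i|<1/2$ throughout the block, except with probability at most $2\cdot4^\ell n^2/M$.

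Rounding $e-\rho$ then gives $e_i$, and hence $s_i$, on the whole block. Any $n$ consecutive windows form a matrix that is invertible modulo 2, because $\theta\alpha^i,\dots,\theta\alpha^{i+n-1}$ is a basis of $\mathbb F_{2^n}$. This matrix is also invertible modulo $2^n$, so (1) yields $w$. ∎

## Appendix E: Proof on Prediction

**Proof of Proposition 3.** Let $r_i=(u_i,\dots,u_{i+n-1})$, and let $\Sigma_i\subset\mathbb Z^n$ be the set of subset sums of $r_0,\dots,r_{i-1}$. If $r_i\notin\Sigma_i-\Sigma_i$, then $|\Sigma_{i+1}|=2|\Sigma_i|$. Since $|\Sigma_M|\le(M+1)^n$, this happens at most $D$ times.

For every other $i$, the system
$$\sum_{j<i}t_jr_j=r_i \tag{9}$$
has a solution $t^*\in\{-1,0,1\}^i$. We show how to find a short integer solution.

Let $K$ be the integer lattice of solutions of the homogeneous system. Its sublattice supported on the first $j$ coordinates is the integer kernel of $n$ binary equations. By Hadamard's inequality, that sublattice has determinant at most $M^{n/2}\le2^D$.

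Take an echelon basis of $K$, whose initial segments generate these sublattices, and apply LLL reduction [23]. The reduction never increases the determinant of an initial segment, and integer lattices have determinant at least 1. The final Gram–Schmidt lengths therefore satisfy
$$1\le\gamma_1\cdots\gamma_j\le2^D,\qquad\gamma_{j+1}\ge\gamma_j/\sqrt2.$$

Let $J$ be the last index with $\gamma_J\le2\sqrt M$, or $0$ if there is none. Suppose that $j\le J$ and $\gamma_j=2^{h+1}\sqrt M$ with $h>0$. Then $J\ge j+2h$, and
$$2^{h^2/2}\le\gamma_j\cdots\gamma_{j+\lfloor h\rfloor}\le2^D.$$
Hence $h\le\sqrt{2D}$.

Compute any integer solution of (9) and reduce it modulo $K$ by the nearest-plane method [24]. The result $t$ has a component of length at most $\gamma_j/2$ along the $j$-th Gram–Schmidt direction.

The vector $t-t^*\in K$ involves no basis vector beyond the $J$-th. Otherwise, the last one involved would give it a component of length at least $\gamma_j>\gamma_j/2+\sqrt M$, which is impossible.

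Thus $t$ and $t^*$ agree in the orthogonal complement of the first $J$ basis vectors, and
$$\|t\|_2^2\le M+JM\,4^{\sqrt{2D}},\qquad\|t\|_1\le M^{3/2}2^{\sqrt{2D}}.$$
By (9), $s_i\equiv\sum_jt_js_j\pmod{2^n}$. The estimate $2^\ell\sum_jt_jz_j$ therefore has error at most $2^\ell\|t\|_1$. ∎
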